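# How Often Must Incremental Principal Component Analysis Be Retrained?

Claude

*Autonomous unpublished manuscript*

***Abstract*—Incremental principal component analysis (IPCA) keeps a small summary of the data and, when the summary is no longer adequate, is retrained from the stored samples. This paper determines how many retrainings an error guarantee requires. We consider randomized algorithms with $S$ bits of working memory and worst-case streams, fixed in advance, of $n$ bounded-precision samples in $\mathbb R^d$. After every sample, a fixed number of leading components must capture the batch variances within a constant factor $\alpha$. Let $r=\min(n,d)$, and let $S$ exceed $d$ by at least a suitable polylogarithmic factor. Up to logarithmic factors, the optimal number of trainings, counting the initial one, is $1+r^2/S$ for every $1<\alpha<2$ and $1+r/\sqrt S$ for every $\alpha>2$. The trade-off therefore changes abruptly at the factor 2. The upper bounds are attained by an explicit retraining rule. The lower bounds are unconditional and allow unlimited computation. The proof also shows that estimating the leading eigenvalue within any constant factor, in one pass over $d$ samples, requires $\Omega(d^2)$ bits.**

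***Index Terms*—Error analysis, incremental principal component analysis, lower bounds, retraining, streaming algorithms.**

## I. Introduction

Principal component analysis (PCA) supplies the features of many recognition systems, including the eigenface method [1]. The training set of such a system grows over time. Repeating the batch computation after every addition is expensive, and IPCA was developed to avoid it.

Zhao, Yuen, and Kwok [2] identified the lack of an error guarantee as the main weakness of IPCA. Their method is exact for the low-rank-plus-shift matrices of Zha and Simon [3]. For other matrices, they bounded the error of one update to first order in the largest discarded eigenvalue. Their aim was a system that stays close to batch PCA without returning to earlier training data. This leaves a basic question: *if the error must be guaranteed after every update, how often does a method with limited memory have to return to those data?*

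Earlier work falls into two categories. In the first, the data are never revisited. Stochastic iterations [4], [5] are analyzed under random sampling. Frequent Directions [6] handles every stream, but its error depends on the total energy in the tail of the spectrum. Price and Xun [7] showed that nearly linear memory suffices when the ratio of the two leading eigenvalues is polylogarithmic. They also showed that vanishing error at a constant ratio needs quadratic memory. Li and Woodruff [8] proved a quadratic lower bound for constant-factor estimation of the spectral norm by linear sketches. These lower bounds do not address algorithms that can reread the data.

In the second category, recomputation is allowed. Restart rules based on monitored errors are studied in [9] and [10]. Woodruff and Zhou [11] count changes of the output subspace. Adil and Saranurak [12] treat a matrix that only *decreases*. They maintain an approximate leading eigenvector with logarithmically many stored vectors and polylogarithmically many reruns of the power method. To our knowledge, no earlier work determines the number of retrainings needed for *growing* data under a memory constraint.

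This paper answers that question in the model of Section II. For a fixed number of components and memory $S\ge d\cdot\mathrm{polylog}$, the optimal number of trainings is as follows, up to logarithmic factors.

| Fixed factor | General case | $n\ge d$ and $S=d\cdot\mathrm{polylog}$ |
|---|---|---|
| $1<\alpha<2$ | $1+r^2/S$ | $d$ |
| $\alpha>2$ | $1+r/\sqrt S$ | $\sqrt d$ |

For example, take $n=d$ and nearly linear memory. A method that guarantees the factor $1.99$ must, on some streams, retrain after an inverse-polylogarithmic fraction of all samples. For the factor $2.01$, about $\sqrt d$ retrainings suffice, and no larger constant factor improves that exponent. Insertions are thus polynomially harder than the deletions of [12].

The algorithm combines a resolvent barrier, as in [13], with a log-determinant potential, as in [14]. The main technical contribution is the lower bound. It shows that a direction shared by several random subspaces cannot be reliably detected by passing short messages from one subspace to the next. Random subspaces were used in communication lower bounds by Klartag and Regev [15]. Our induction on the posterior of a hidden vector follows the plan that Kapralov and Krachun [16] used for MAX-CUT. Round-by-round control of the information about a spike appears in [17]. The new step is a recursion for Gaussian noise stability that remains valid for messages of quadratic length.

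Section II gives the model and the tools. Section III presents the algorithm, and Section IV analyzes it. Section V proves the lower bounds, and Section VI concludes. Two lemmas are proved in the Appendix.

## II. Problem Formulation and Brief Review

### A. IPCA With Retraining

Samples $x_1,\ldots,x_n\in\mathbb R^d$ arrive one at a time. Their entries are multiples of $1/N$ of absolute value at most $N$, where $N\ge\max(nd,3)$. Let $C_t=\sum_{i\le t}x_ix_i^{\mathrm T}$, $r=\min(n,d)$, and $1\le k\le r$. Eigenvalues $\lambda_i(\cdot)$ are listed in nonincreasing order. We write $\|\cdot\|$ for the spectral norm and $|\cdot|$ for the Euclidean norm.

A *tracker* has a state of $S$ bits and free access to the time and to a random string. On receiving $x_t$, it does one of two things:

- It computes its next state from its current state and $x_t$.
- It *retrains*. Its next state may then be any function of $x_1,\ldots,x_t$.

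From the new state it outputs $V_t\in\mathbb R^{d\times k}$ with orthonormal columns. The tracker is *$\alpha$-accurate* if, for every fixed stream, with probability at least $2/3$,

$$\lambda_i(V_t^{\mathrm T}C_tV_t)\ge\frac{\lambda_i(C_t)}{\alpha}-\frac1N\qquad\text{for all }t\le n,\ i\le k.\tag{1}$$

Let $R_\alpha$ be the infimum, over $\alpha$-accurate trackers, of the worst-case expected number of retrainings.

### B. Gaussian Tools

We use the following standard facts [19]–[22].

*Concentration.* An $L$-Lipschitz function of a standard Gaussian vector has variance at most $L^2$. It exceeds its mean by $t$ with probability at most $e^{-t^2/(2L^2)}$. For a uniform unit vector in $\mathbb R^j$, the tail bound is $e^{-(j-1)t^2/(2L^2)}$.

*Norms.* If $G$ is a standard Gaussian matrix with $s$ rows and $M$ is fixed, then $\mathbb E\|GM\|\le\sqrt s\|M\|+\|M\|_{\mathrm F}$. In particular, a $D\times j$ standard Gaussian matrix has norm above $\sqrt D+\sqrt j+t$ with probability at most $e^{-t^2/2}$.

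*Embeddings.* Take a Gaussian or random sign matrix with $p=O(\zeta^{-2}(k+\log N))$ rows, scaled by $p^{-1/2}$. It preserves all squared norms in a fixed $k$-dimensional subspace within $1\pm\zeta$, except with probability $N^{-10}$.

*Noise stability.* Let $\gamma$ be the standard Gaussian measure on $\mathbb R^D$. Standard Gaussian vectors $g,g'$ are *$\rho$-correlated* if they are jointly Gaussian with cross-covariance $\rho I$. For $|\rho|<1$, their density with respect to $\gamma\otimes\gamma$ is

$$M_\rho(u,u')=(1-\rho^2)^{-D/2}\exp\frac{2\rho\langle u,u'\rangle-\rho^2|u|^2-\rho^2|u'|^2}{2(1-\rho^2)}.\tag{2}$$

Put $\mathrm{Stab}_\rho(F)=\mathbb E F(g)F(g')$. If $\xi,\xi'$ are jointly Gaussian standard vectors whose cross-covariance has norm at most $\tau\le1$, then

$$\mathbb E\,\varphi(\xi)\varphi'(\xi')\le\sqrt{\mathrm{Stab}_\tau(\varphi)\,\mathrm{Stab}_\tau(\varphi')}.\tag{3}$$

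To obtain (3), rotate the two vectors to make the cross-covariance diagonal, expand in Hermite polynomials, and apply the Cauchy–Schwarz inequality. In particular, $\mathrm{Stab}_\rho\le\mathrm{Stab}_{|\rho|}$.

## III. Proposed Retraining Rule

Let $B_t=\mu I+C_t$ with $\mu=1/(2N)$. All eigenvalues of $B_t$ lie in $[\mu,2N^3]$. Fix $0<\varepsilon<1/2$, and put $\eta=\varepsilon/40$. The *levels* are the numbers $\theta=\mu(1+\varepsilon)^l$, $l=0,1,\ldots$, up to the first one above $2N^3$.

Suppose that the last retraining took place at time $a$. A level $\theta$ is *active* if the number $\ell$ of eigenvalues of $B_a$ above $\theta$ is less than $k$. Let $\Pi$ project onto the eigenvectors of $B_a$ with eigenvalues at most $\theta$. We allow the new samples a budget $W$ on the range of $\Pi$, chosen by one of two rules:

$$\text{fine: } W=(1+\varepsilon)\theta\Pi-\Pi B_a\Pi,\qquad\text{coarse: } W=(1+\varepsilon)\theta\Pi.$$

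Let $\beta=1+\varepsilon$ for the fine rule and $\beta=2+\varepsilon$ for the coarse rule. In both cases,

$$W\succeq\varepsilon\theta\Pi,\qquad(1+\varepsilon)\theta\Pi\preceq\Pi B_a\Pi+W\preceq\beta\theta\Pi.\tag{4}$$

Negative powers of $W$ are taken on the range of $\Pi$ and are zero on its complement.

**Algorithm 1—IPCA With Monitored Retraining:** Read from the random string an $s\times d$ matrix $G$ with independent $\mathcal N(0,1/s)$ entries. Start with $a=0$, which requires no data.

1) Compute the $k$ leading eigenvectors $V$ of $B_a$. Output $V$ until the next retraining.
2) For every active level, set $Z_\theta=GW^{-1/2}$ and $A_\theta=0_{s\times s}$.
3) On receiving $x_t$, add $(Z_\theta x_t)(Z_\theta x_t)^{\mathrm T}$ to every $A_\theta$.
4) If some $\|A_\theta\|^{1/2}\ge1-2\eta$, retrain: set $a=t$ and go to step 1. Otherwise, return to step 3.

The fine rule stores the $s\times d$ matrices $Z_\theta$. The coarse rule can compute $Z_\theta x_t$ from $V$ and the random string, so its monitors occupy only $s\times s$ matrices. This difference produces the two regimes.

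## IV. Analysis of the Proposed Rule

*Theorem 1:* For every $\alpha>1$ there is a constant $C$ such that, if $S\ge Ckd\log^4N$, then

$$R_\alpha\le C\left(\frac{r^2\log^3N}{S}+k\log N\right).$$

If $\alpha>2$, then also

$$R_\alpha\le C\left(\frac{r\log^2N}{\sqrt S}+k\log N\right).$$

*Proof:* Implied constants may depend on $\varepsilon$, which will depend only on $\alpha$. For $a<t$ and a level active at time $a$, put

$$\Delta=B_t-B_a,\qquad E=W^{-1/2}\Delta W^{-1/2}.$$

Then $A_\theta=GEG^{\mathrm T}$, and $E$ depends only on $a,t,\theta$ and the stream. Let $s$ be at least a sufficiently large multiple of $\log N$. Except with probability $N^{-2}$, all triples $(a,t,\theta)$ satisfy

$$(1-\eta)\|E\|^{1/2}\le\|A_\theta\|^{1/2}\le(1+\eta)\|E\|^{1/2}+\sqrt{\operatorname{tr}E/s}.\tag{5}$$

The left inequality follows by applying $G$ to a leading eigenvector of $E$. The right one follows from the norm bound and concentration. The exceptional event adds at most one to the expected number of retrainings, so we assume (5).

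All stored quantities are polynomially bounded in $N$, outside an event of negligible probability. Keeping $O(\log N)$ bits per number changes $\|A_\theta\|^{1/2}$ by at most $\eta$. After the stored $V$ is orthonormalized, it changes the left side of (1) by at most $1/(2N)$.

*1) Accuracy.* If no retraining occurs at time $t$, then (5) gives $\|E\|\le1$ at every active level. Hence $\Pi\Delta\Pi\preceq W$, and (4) gives $\Pi B_t\Pi\preceq\beta\theta\Pi$.

For $i\le k$, take the least level $\theta\ge\lambda_i(B_a)$. It is active, with $\ell\le i-1$. The Courant–Fischer theorem gives

$$\lambda_i(B_t)\le\beta\theta\le\beta(1+\varepsilon)\lambda_i(B_a).\tag{6}$$

Since $V^{\mathrm T}C_tV\succeq V^{\mathrm T}C_aV$, condition (1) holds with the factor $\beta(1+\varepsilon)$.

*2) Number of retrainings.* At a retraining, some level has $\|A_\theta\|^{1/2}\ge1-3\eta$. If $\operatorname{tr}E\le\eta^2s$, then (5) gives $\|E\|\ge(1-5\eta)^2\ge1-\varepsilon/4$. There are therefore two cases.

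First, suppose that $\|E\|\ge1-\varepsilon/4$. Some unit vector $w$ in the range of $\Pi$ then satisfies $w^{\mathrm T}\Delta w\ge(1-\varepsilon/4)w^{\mathrm T}Ww$. By (4),

$$w^{\mathrm T}B_tw\ge(1-\varepsilon/4)(1+\varepsilon)\theta\ge(1+\varepsilon/2)\lambda_{\ell+1}(B_a).$$

Let $U$ consist of the $\ell$ leading eigenvectors of $B_a$ and $w$. The matrix $U^{\mathrm T}B_aU$ is diagonal. Using interlacing and $\det(I+M)\ge1+\operatorname{tr}M$ for $M\succeq0$, we get

$$\prod_{i\le\ell+1}\lambda_i(B_t)\ge\det(U^{\mathrm T}B_tU)\ge w^{\mathrm T}B_tw\prod_{i\le\ell}\lambda_i(B_a).$$

No eigenvalue ever decreases. Thus the product of the $k$ leading eigenvalues has grown by a factor of at least $1+\varepsilon/2$. This can happen $O(k\log N)$ times.

Second, suppose that $\|E\|<1$ and $\operatorname{tr}E>\eta^2s$. By (4), $\varepsilon W^{-1}\preceq\Pi/\theta\preceq B_a^{-1}$. Hence

$$\log\frac{\det B_t}{\det B_a}\ge\log\det(I+\varepsilon E)\ge\frac\varepsilon2\operatorname{tr}E\ge\frac{\varepsilon\eta^2s}{2}.$$

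Since $C_n$ has rank at most $r$, the total growth of $\log\det B_t$ is $O(r\log N)$. The two cases together allow

$$O\big((k+r/s)\log N\big)\tag{7}$$

retrainings.

*3) Memory.* There are $O(\log N)$ levels. The coarse rule uses $O(kd\log N+s^2\log^2N)$ bits. Taking $s=\Theta(\sqrt S/\log N)$ in (7), with $\varepsilon$ small enough, proves the second bound.

The fine rule uses $O(kd\log N+(sd'+s^2)\log^2N)$ bits, where $d'$ is the dimension in which the monitors run. We may take $d'\le d$ with $d'=O(r+\log N)$. Indeed, if $d$ is larger, apply an independent Gaussian embedding to the samples and run the monitors on their images. At each retraining, still compute $V$ from the original samples. The embedding preserves the $k$ leading eigenvalues of every $B_t$ within $1\pm\varepsilon$, so (6) loses only a factor $(1+\varepsilon)/(1-\varepsilon)$.

The largest admissible $s$ satisfies

$$1/s=O\big(d'\log^2N/S+\log N/\sqrt S\big).$$

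Insert this in (7), and use $r\log^4N\le S$ and $r\log^2N/\sqrt S\le r^2\log^3N/S+\log N$. This gives the first bound. For both rules, the hypothesis on $S$ makes $s$ at least the required multiple of $\log N$. ■

## V. Lower Bounds

### A. Detecting a Shared Direction

Fix an integer $T\ge2$ and $\delta\in(0,1)$, and let $j=\lceil\delta D\rceil$. Consider two laws for $D\times j$ matrices $Y_1,\ldots,Y_T$.

- Under the *null law* $P_0$, they are independent standard Gaussian matrices.
- Under the *planted law* $P_1$, $Y_l=G_l(I-b_lb_l^{\mathrm T})+ub_l^{\mathrm T}$. Here $u\sim\gamma$, the $b_l$ are uniform unit vectors in $\mathbb R^j$, the $G_l$ are standard Gaussian, and all are independent.

Under $P_1$, each pair $(Y_l,u)$ is distributed as $(Y,Yb)$, where $Y$ is standard Gaussian and $b$ is an independent uniform unit vector.

Players $1,\ldots,T$ speak once each, in order. Player $l$ sees $Y_l$ and the earlier messages. It draws a message $z_l$ from a finite alphabet with probabilities $q(z\mid Y_l)$, where $q$ may depend on the earlier messages. The message has *size at most $\sigma$* if

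$$\sum_z\sup_Yq(z\mid Y)\le e^\sigma\tag{8}$$

for every value of the earlier messages. This notion is the maximal leakage of [18]. A message of $\sigma$ bits has size at most $\sigma$.

*Theorem 2:* There are $c_0,D_0>0$, depending only on $T$ and $\delta$, with the following property. If $D\ge D_0$ and all messages have size at most $c_0D^2$, then every set $\mathcal A$ of transcripts satisfies

$$P_1(\mathcal A)\le5^{T/2}\sqrt{P_0(\mathcal A)}+0.01.$$

The proof uses two lemmas about one message $z$ computed from a standard Gaussian matrix $Y$. Let $f_z$ be the density of $Yb$ given $z$, with respect to $\gamma$.

*Lemma 1:* Let $a=\delta/2000$. For every $\kappa\in(0,1)$ there is $c>0$ such that, for large $D$, every message of size at most $cD^2$ satisfies

$$\Pr\big(f_z(Yb)>e^{\kappa D}\big)\le e^{-a\kappa D}.$$

*Lemma 2:* For every $\varepsilon\in(0,0.01)$ there are $\kappa_0,\rho_0,c\in(0,1)$ such that the following holds for large $D$. Let the message have size at most $cD^2$. Let $0\le F\le e^{\kappa_0D}$, with $F=0$ outside

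$$\Omega=\{u:(1-\varepsilon)D\le|u|^2\le(1+\varepsilon)D\}.$$

Then, for $0\le\rho\le\rho_0$,

$$\mathbb E_z\,\mathrm{Stab}_\rho(Ff_z)\le1+2e^{6\varepsilon\rho^2D}\,\mathbb E_\chi\,\mathrm{Stab}_\chi(F).$$

Here $\chi$ is the cosine of the angle between two $\tau$-correlated standard Gaussian vectors in $\mathbb R^j$, and $\tau=10\rho/\delta<1$.

*Proof of Theorem 2:* Let $f_l$ be the density $f_{z_l}$ associated with player $l$, given the earlier messages. Under $P_1$, the matrices are independent given $u$. Bayes' rule therefore gives

$$\frac{P_1(z_1,\ldots,z_T)}{P_0(z_1,\ldots,z_T)}=\int f_1\cdots f_T\,d\gamma.\tag{9}$$

*1) Constants.* Put $w_0=0$ and $w_l=6\varepsilon+3200w_{l-1}/\delta^2$. Choose $\varepsilon<0.01$ so that $w_T\le\delta/32$. Take $\kappa_0,\rho_0$ from Lemma 2, and set

$$\kappa=\min(\kappa_0,3\varepsilon\rho_0^2),\qquad\kappa_l=\frac\kappa2\Big(\frac a4\Big)^{T-l}.$$

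Then $\sum_l\kappa_l\le\kappa$ and $\sum_{i<l}\kappa_i\le a\kappa_l/2$. Choose $c_0$ small enough for Lemma 2, and for Lemma 1 with each $\kappa_l$.

*2) Truncation.* Define

$$F_0=\mathbf 1_\Omega,\qquad F_l=F_{l-1}f_l\,\mathbf 1\{f_l\le e^{\kappa_lD}\}.$$

Thus $F_l\le e^{\kappa D}$. Write $\mathbb E_0$ for expectation over null transcripts. For almost every $u$, the average of $f_l(u)$ over $z_l$ is one. By Lemma 1, the mass lost at step $l$ is

$$\mathbb E_0\int F_{l-1}f_l\,\mathbf 1\{f_l>e^{\kappa_lD}\}\,d\gamma\le e^{a\kappa_lD/2}e^{-a\kappa_lD}=o(1).$$

Also, $\gamma(\Omega)=1-o(1)$. Hence $\Lambda=\int F_T\,d\gamma$ is at most the ratio (9), and $\mathbb E_0\Lambda=1-o(1)$.

*3) The cosine.* Let $\xi,\xi'$ be $\tau$-correlated in $\mathbb R^j$. Their cosine is

$$\chi=\big(\tau|\xi|+\sqrt{1-\tau^2}\,g\big)/|\xi'|,$$

where $g$ is a standard normal scalar. Except with probability $2e^{-j/10}$, we have $|\xi|\le2\sqrt j$ and $|\xi'|\ge\sqrt j/2$. In that case $\chi^2\le32\tau^2+8g^2/j$. For $0\le w\le\delta/32$ and large $D$, it follows that

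$$\mathbb Ee^{wD\chi^2}\le e^{32wD\tau^2}\,\mathbb Ee^{g^2/4}+2e^{wD-j/10}\le2e^{32wD\tau^2}.\tag{10}$$

*4) Induction.* We claim that

$$\mathbb E_0\,\mathrm{Stab}_\rho(F_l)\le5^le^{w_lD\rho^2}\qquad(-1\le\rho\le1).\tag{11}$$

This is clear for $l=0$, and it suffices to treat $\rho\ge0$. Let $l\ge1$. If $\rho>\rho_0$, then

$$\mathrm{Stab}_\rho(F_l)\le e^{2\kappa D}\le e^{6\varepsilon\rho^2D},$$

which is enough. If $\rho\le\rho_0$, use $0\le F_l\le F_{l-1}f_l$ and apply Lemma 2 conditionally on the earlier messages. The induction hypothesis and (10) give

$$\mathbb E_0\,\mathrm{Stab}_\rho(F_l)\le1+4\cdot5^{l-1}e^{6\varepsilon\rho^2D+32w_{l-1}D\tau^2}\le5^le^{w_lD\rho^2}.$$

This proves (11). At $\rho=0$, it states that $\mathbb E_0\Lambda^2\le5^T$. Finally,

$$P_1(\mathcal A)\le\mathbb E_0[\Lambda\mathbf 1_{\mathcal A}]+1-\mathbb E_0\Lambda\le5^{T/2}\sqrt{P_0(\mathcal A)}+o(1).\qquad■$$

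### B. Number of Retrainings

*Theorem 3:* For every $\alpha>1$ there is $c>0$ such that, if $S\ge kd\log^2N$, then

$$R_\alpha\ge\frac{cr}{\sqrt S}-1.$$

If $\alpha<2$, then also

$$R_\alpha\ge\frac{cr^2}{S}-1.$$

*Proof:* Let $T=\lfloor\alpha\rfloor+1$. Choose $\zeta\in(0,0.1)$ and then $\delta>0$ so that

$$(1-\zeta)\Big(\frac{T-\zeta}{\alpha}-\zeta\Big)>(1+\zeta)^2,\qquad(1+2\sqrt{T\delta})^2<1+\zeta.$$

Consider an $\alpha$-accurate tracker with at most $R$ expected retrainings.

*1) From components to a verdict.* Add to the state the matrix $J_t=\sum_{i\le t}g_ix_i^{\mathrm T}$. The $g_i$ are fresh random sign vectors of length $p=O(\zeta^{-2}(k+\log N))$. The output $V_t$ is independent of these signs. Hence, with probability at least $0.99$, the number $\|J_tV_t\|^2/p$ is within a factor $1\pm\zeta$ of $\lambda_1(V_t^{\mathrm T}C_tV_t)$ at all times.

Call the *verdict* positive if this number exceeds $(1+\zeta)^2$. Suppose that the tracker and the sketch both succeed and that $1/N\le\zeta$. Then the verdict is negative whenever $\lambda_1(C_t)\le1+\zeta$, and positive whenever $\lambda_1(C_t)\ge T-\zeta$.

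The streams below consist of stages. We store one more bit, which records whether any stage has ended with a positive verdict. The enlarged state has $S'=O(S)$ bits.

*2) Common form of the streams.* Reserve $m=\lfloor r/D\rfloor$ disjoint blocks of $D$ coordinates. In both constructions, $D\ge K\log N$ for a large constant $K$. We may assume $m\ge2$, since otherwise the corresponding bound is trivial for small $c$. In particular, $D$ and $N$ are large.

To *feed* a $D\times j$ matrix $Y$ to a block means to present the columns of $Y/\sqrt D$ in those coordinates, rounded to the nearest admissible entries. Each block receives at most $T$ matrices. At most $mTj\le r$ samples are used, and the stream is padded with zeros. With overwhelming probability, rounding changes the data matrix by at most $N^{-1/2}$ in norm.

The following two statements hold together with probability at least $0.99$.

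- Every block with null matrices has leading eigenvalue at most $1+\zeta$. This follows from the Gaussian norm bound and a union bound.
- A block that has received $T$ planted matrices has leading eigenvalue at least $T-\zeta$. Indeed, $Y_lb_l=u$, so each matrix contributes at least $|u|^2/D$ in the direction $u$ before rounding.

In the *null stream*, all stages are null. In the *$i$th test stream*, the stages before $i$ are null, stage $i$ is planted, and only zeros follow.

Let $\mathcal A_i$ be the event that no stage before $i$ ended with a positive verdict, and that stage $i$ either contains a retraining or ends with a positive verdict. The preceding facts give

$$\Pr_{\text{test }i}(\mathcal A_i)\ge0.6,\qquad\sum_i\Pr_{\text{null}}(\mathcal A_i)\le R+1.\tag{12}$$

The second inequality holds because at most one stage has the first positive verdict. We will show that

$$\Pr_{\text{test }i}(\mathcal A_i)\le5^{T/2}\sqrt{\Pr_{\text{null}}(\mathcal A_i)}+0.02.\tag{13}$$

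By (12) and (13), $R+1$ is at least $5^{-T}/4$ times the number of stages.

*3) Arbitrary $\alpha$.* Let $D=\lceil K\sqrt S\rceil$. There are $m$ stages, and stage $i$ feeds $Y_1,\ldots,Y_T$ to block $i$.

Condition on the random string and on all samples before stage $i$. These have the same law in the null and test streams. Player $l$ simulates the tracker on $Y_l$ and sends the resulting state. If a retraining is requested, the player sends a special symbol, which all later players repeat.

The transcript determines whether $\mathcal A_i$ occurs. Each message has size at most $S'+1\le c_0D^2$ when $K$ is large. Theorem 2, averaged over the conditioning by Jensen's inequality, gives (13). Since $m=\Omega(r/\sqrt S)$, the first bound follows.

*4) The case $\alpha<2$.* Now $T=2$. Let $D=\lceil KS/r\rceil$. Before the first stage, feed independent standard Gaussian matrices $Y^{(1)},\ldots,Y^{(m)}$ to the $m$ blocks.

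There are $\lfloor m/2\rfloor$ stages. Each selects a block $\pi$ uniformly among those not selected before and feeds it a second matrix. In a null stage, this matrix is independent standard Gaussian. In a planted stage, it is drawn so that, together with $Y^{(\pi)}$, it has law $P_1$.

Condition on the random string and on the blocks and second matrices of the stages before $i$. These are independent of $Y^{(1)},\ldots,Y^{(m)}$. Let $z$ be the state at the start of stage $i$. Regardless of earlier retrainings, independence gives the mutual information bound

$$\sum_{\pi=1}^mI(Y^{(\pi)};z)\le H(z)\le S'.$$

At least $m/2$ blocks remain. The average of $I(Y^{(\pi)};z)$ over the next choice of $\pi$ is thus at most $2S'/m=O(D^2/K)$.

Fix $\pi$. Let $q(z\mid Y)$ be the law of $z$ given $Y^{(\pi)}=Y$, and let $q(z)$ be its marginal law. The variable $\iota=\log\big(q(z\mid Y)/q(z)\big)$ has mean $I(Y^{(\pi)};z)$, and its negative part has mean at most one. Put $\sigma=c_0D^2-1$. For large $K$, Markov's inequality gives $\Pr(\iota>\sigma)\le0.01$ on average over $\pi$. This probability is the same in both streams.

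Player 1 sends $z$ if $\iota\le\sigma$ and a failure symbol otherwise. The sum in (8) is then at most $e^\sigma+1\le e^{c_0D^2}$.

Player 2, on receiving $z$, simulates stage $i$ until its end or its first retraining. It sends one bit stating whether $\mathcal A_i$ occurs. The other blocks affect this simulation only through $z$, so they act as private randomness of player 1.

Theorem 2 and Jensen's inequality again give (13), with the additional $0.01$ accounting for the failure symbol. There are $\Omega(r^2/S)$ stages, which proves the second bound. ■

*Corollary:* Fix $\alpha>1$, and let $n=d$ and $N=d^2$. Suppose that a one-pass algorithm returns, with probability at least $2/3$, a number between $\lambda_1(C_n)/\alpha$ and $\lambda_1(C_n)$. Then it uses $\Omega(d^2)$ bits.

*Proof:* Feed $Y_1,\ldots,Y_T$ to a single block with $D=d$. For large $d$, the median of a constant number of copies distinguishes $P_0$ from $P_1$ with arbitrarily small constant error. By Theorem 2, the combined state of the copies has more than $c_0d^2$ bits. ■

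### C. Remarks

*1) Eigenvector error under a gap.* The guarantee in [2] concerns eigenvectors with separated eigenvalues. Suppose that $k=1$ and that we only require an output within $30^\circ$ of the leading eigenvector at those times when $\lambda_1\ge\alpha\lambda_2$. Theorem 3 still holds. The planted block is a rank-one modification of a matrix of norm at most $\|[G_1,\ldots,G_T]\|/\sqrt D$, so $\lambda_2\le1+\zeta$ at the end of a test stream. The gap is then present, and the output captures variance at least $\frac34(T-\zeta)$. This makes the verdict positive.

*2) Centering.* The bounds also hold for centered PCA. For the upper bounds, store the running sum and process $\sqrt{(t-1)/t}\,(x_t-\bar x_{t-1})$, where $\bar x_{t-1}$ is the previous mean. The outer products of these vectors sum to the centered scatter matrix. For the lower bounds, replace each sample $x$ by the pair $\pm x/\sqrt2$ before rounding.

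*3) Scope.* We count the occasions on which stored data are consulted, not the volume read. A retraining may use unlimited temporary memory. The upper bounds assume a stream that is independent of the algorithm's randomness. The bounds match up to logarithmic factors when $k$ is polylogarithmic, and also when the term containing $S$ dominates the term containing $k$. We do not determine the exact point $\alpha=2$ or the best dependence of the constants on $\alpha$.

## VI. Conclusion

This paper has determined, up to logarithmic factors, how working memory trades against retraining when a fixed number of principal components must remain accurate on every stream. For a fixed factor below 2, the number of trainings is of order $1+r^2/S$. For a fixed factor above 2, it is of order $1+r/\sqrt S$. A rule that monitors a small random sketch attains both rates.

The threshold has a simple explanation. Above 2, it is enough to watch the new samples alone. Below 2, the algorithm must also remember how the old samples could reinforce them. When $S$ is much smaller than $r^2$, an IPCA method that dispenses with earlier training data can have a constant-factor guarantee only under an assumption on the data, such as the low-rank-plus-shift structure used in [2] and [3].

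## Appendix

We use one consequence of (8). Let $\mathcal B_z$ be sets of matrices, each of Gaussian measure at most $p$. For the message $z$ actually sent,

$$\Pr(Y\in\mathcal B_z)\le p\sum_z\sup_Yq(z\mid Y)\le e^\sigma p.\tag{14}$$

The same bound holds if $\mathcal B_z$ also depends on a variable that is independent of $Y$ given $z$. To see this, integrate over that variable inside the sum.

### A. Proof of Lemma 1

Fix a message value $z$, and let $B=\{f_z>e^{\kappa D}\}$. Then $\gamma(B)\le e^{-\kappa D}$. Put

$$\eta=\kappa/1000,\qquad h=\lfloor\eta j\rfloor,\qquad\phi(Y)=\Pr_b(Yb\in B).$$

Let $Y$ be standard Gaussian, and draw independent uniform unit vectors $b_1,\ldots,b_h$. Call $b_i$ *fresh* if its projection $p_i$ onto the span of its predecessors has norm at most $3\sqrt\eta$. The mean of this norm is at most $\sqrt\eta$. By spherical concentration, $b_i$ fails to be fresh with conditional probability at most $e^{-\eta j}$.

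Let $\mathcal E$ be the event that all $b_i$ are fresh and all $Yb_i$ lie in $B$. Then

$$\phi(Y)\ge2e^{-\eta j}\quad\Longrightarrow\quad\Pr(\mathcal E\mid Y)\ge e^{-\eta jh}.\tag{15}$$

Now fix fresh vectors $b_1,\ldots,b_h$. Given $Yb_1,\ldots,Yb_{i-1}$, the vector $Yb_i$ has law $\mathcal N(y,vI)$, where $y=Yp_i$ and $1-9\eta\le v\le1$. If $\|Y\|\le3\sqrt D$, then $|y|^2\le81\eta D$. Whenever the latter inequality holds, the density $L$ of this law with respect to $\gamma$ satisfies

$$\int L^2\,d\gamma=\big(v(2-v)\big)^{-D/2}e^{|y|^2/(2-v)}\le e^{82\eta D}\le e^{\kappa D/2}.$$

By the Cauchy–Schwarz inequality, the conditional probability that $Yb_i\in B$ is then at most $e^{-\kappa D/4}$. The condition on $y$ is determined by $Yb_1,\ldots,Yb_{i-1}$, so these bounds multiply:

$$\Pr\big(\mathcal E,\ \|Y\|\le3\sqrt D\big)\le e^{-h\kappa D/4}.$$

Together with (15), this yields

$$\Pr\big(\phi(Y)\ge2e^{-\eta j},\ \|Y\|\le3\sqrt D\big)\le e^{\eta jh-h\kappa D/4}\le e^{-h\kappa D/8}.$$

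This holds for every fixed $z$, and $h\kappa D=\Omega(D^2)$. By (14), the probability in the lemma is at most

$$2e^{-\eta j}+e^{-D/2}+e^{cD^2-h\kappa D/8}.$$

Since $\eta j\ge2a\kappa D$, this is at most $e^{-a\kappa D}$ for small $c$ and large $D$. ■

### B. Proof of Lemma 2

Draw $z$, and then draw $Y,Y'$ independently from the law of the matrix given $z$. Each is marginally standard Gaussian. Let $\xi,\xi'$ be independent standard Gaussian vectors in $\mathbb R^j$, and put

$$u=Y\xi/|\xi|,\qquad u'=Y'\xi'/|\xi'|,\qquad Q=Y^{\mathrm T}Y'.$$

Given $z$, the vectors $u,u'$ are independent with density $f_z$. Therefore,

$$\mathbb E_z\,\mathrm{Stab}_\rho(Ff_z)=\mathbb E\big[F(u)F(u')M_\rho(u,u')\big].\tag{16}$$

*1) Typical configurations.* Consider the conditions

$$\|Y\|,\|Y'\|\le3\sqrt D,\qquad(1-\varepsilon)j^2D\le\|Q\|_{\mathrm F}^2\le(1+\varepsilon)j^2D,\tag{17}$$

$$|\xi|^2,|\xi'|^2\ge(1-\varepsilon)j,\qquad|Q^{\mathrm T}\xi|^2,|Q\xi'|^2\le(1+3\varepsilon)j^2D.\tag{18}$$

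The two spectral norm bounds hold except with probability $e^{-\Omega(D)}$. The same is true of the condition $\|Y'\|_{\mathrm F}^2\in(1\pm\varepsilon/3)jD$.

Fix $Y'$ satisfying these conditions. The map $Y\mapsto\|Y^{\mathrm T}Y'\|_{\mathrm F}$ is $3\sqrt D$-Lipschitz, and its Gaussian mean square is $j\|Y'\|_{\mathrm F}^2$. The matrices $Y$ that violate the Frobenius condition in (17) thus have Gaussian measure $e^{-\Omega(D^2)}$. By (14), this bound survives the dependence through $z$ when $c$ is small.

Given (17), the maps $\xi\mapsto|Q^{\mathrm T}\xi|$ and $\xi'\mapsto|Q\xi'|$ are $9D$-Lipschitz, with means at most $\|Q\|_{\mathrm F}$. Hence (18) fails with probability $e^{-\Omega(D)}$. Altogether, (17) and (18) hold except with probability $e^{-c_1D}$, where $c_1\in(0,1)$ depends only on $\varepsilon$ and $\delta$.

Set $\kappa_0=c_1/4$ and $\rho_0=\min(c_1/4,\delta\varepsilon/10)$. On $\Omega\times\Omega$, formula (2) gives $M_\rho\le e^{2\rho D}$. The exceptional event therefore contributes at most $e^{(2\kappa_0+2\rho_0-c_1)D}\le1$ to (16).

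*2) Comparison of kernels.* Assume (17), (18), and $u,u'\in\Omega$. Define

$$H=\frac{\rho\,Q}{(1-\rho^2)(1-\varepsilon)j}.$$

Then $\|H\|\le\tau\le\varepsilon$. By (18), the number $\rho\langle u,u'\rangle/(1-\rho^2)$ equals $\xi^{\mathrm T}H\xi'$ times a factor in $(0,1]$. Using $-\log(1-\rho^2)\le\rho^2/(1-\rho^2)$ in (2), we obtain

$$M_\rho(u,u')\le e^{-(1/2-\varepsilon)\rho^2D}\big(1+e^{\xi^{\mathrm T}H\xi'}\big).\tag{19}$$

Let $h_i$ be the singular values of $H$, and define $t_i\in[0,1)$ by $t_i/(1-t_i^2)=h_i$. Then $(1-\tau^2)h_i\le t_i\le h_i$. Consider the pair of standard Gaussian vectors whose cross-covariance has the singular vectors of $H$ and the singular values $t_i$. Let $K_H$ be its density with respect to an independent pair.

Applying (2) in each singular coordinate gives

$$\log K_H(\xi,\xi')\ge\xi^{\mathrm T}H\xi'-\tfrac12|H^{\mathrm T}\xi|^2-\tfrac12|H\xi'|^2+\tfrac12(1-\tau^2)^2\|H\|_{\mathrm F}^2.$$

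By (17), (18), and $\varepsilon<0.01$,

$$\xi^{\mathrm T}H\xi'-\log K_H\le\frac{1+3\varepsilon-\frac12(1-\varepsilon^2)^2(1-\varepsilon)}{(1-\rho^2)^2(1-\varepsilon)^2}\,\rho^2D\le\big(\tfrac12+5\varepsilon\big)\rho^2D.$$

The terms $\frac12\rho^2D$ here and in (19) cancel, leaving

$$M_\rho(u,u')\le1+e^{6\varepsilon\rho^2D}K_H(\xi,\xi').\tag{20}$$

*3) Averaging.* Let $\varphi_Y(\xi)=F(Y\xi/|\xi|)$. Fix $Y,Y'$ satisfying (17), and insert (20) in (16). The integrand is nonnegative, so we may extend the integration to all $\xi,\xi'$.

Both $1$ and $K_H$ are densities of Gaussian pairs with cross-covariance of norm at most $\tau$. By (3), the integral is at most

$$2e^{6\varepsilon\rho^2D}\sqrt{\mathrm{Stab}_\tau(\varphi_Y)\,\mathrm{Stab}_\tau(\varphi_{Y'})}\le e^{6\varepsilon\rho^2D}\big(\mathrm{Stab}_\tau(\varphi_Y)+\mathrm{Stab}_\tau(\varphi_{Y'})\big).$$

Each term now involves only one matrix, which is marginally standard Gaussian. For fixed unit vectors $b,b'$, the vectors $Yb$ and $Yb'$ are $\langle b,b'\rangle$-correlated. Hence

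$$\mathbb E_Y\,\mathrm{Stab}_\tau(\varphi_Y)=\mathbb E_\chi\,\mathrm{Stab}_\chi(F).$$

Adding the contribution of the exceptional event proves the lemma. ■
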